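# The cost of directional derivative consistency for termwise smoothing in constrained nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

Bian and Chen proved that smoothing a composite objective term by term is consistent with a constrained generalized directional derivative, provided that each term is continuously differentiable wherever it is Lipschitz. We ask what it costs to extend this result to kinks $(d^Tx-\alpha)_+$ combined by an arbitrary smooth outer function. The cost is the largest approximation error of a term times the largest Lipschitz constant of a smoothed derivative.

We prove two lower bounds. First, on a closed convex set with nonempty interior in dimension $n\ge3$, the worst-case cost of consistent termwise smoothing is at least a quarter of the aspect ratio of the set, whatever smoothing functions are used. The optimal cost is $\Theta(\sqrt n)$ on the cube and the orthant, $\Theta(n)$ on the regular simplex, and unbounded on a slab. Second, without constraints and in any fixed dimension $n\ge5$, consistent Huber smoothing of $m$ kinks has worst-case cost $\Theta(m^{1/3})$, even when every kink receives its own smoothing parameter. We also identify the exponent for the other symmetric kernels with bounded density and finite variance.

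*Key words:* constrained nonsmooth nonconvex optimization; generalized directional derivative; directional derivative consistency; smoothing function; lower bound

*MSC subject classification:* Primary: 90C26, 49J52; secondary: 65K05, 52A20

---

## 1. Introduction

We study smoothing methods for the problem

$$\min_{x\in\mathcal X}\quad f(x):=\Theta(x)+c\big(h_1(\ell_1(x)),\dots,h_m(\ell_m(x))\big).\tag{1}$$

Here $\mathcal X\subseteq R^n$ is closed and convex with nonempty interior, $\Theta$ and $c$ are continuously differentiable, each $h_i:R\to R$ is continuous, and $\ell_i(x)=d_i^Tx-\alpha_i$ with $\|d_i\|=1$. This is the model of Bian and Chen [2] with scalar arguments. As in Section 2 of that paper, $c$ need not be monotone. We call a term a *kink* if $h_i(t)=t_+:=\max\{t,0\}$. Capped $l_1$ penalties and ramp losses are signed sums of kinks.

The optimality condition of [2] uses the derivative of Jahn [14],

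$$f^\circ(\bar x;v;\mathcal X)=\limsup_{\substack{y\to\bar x,\ t\downarrow0\\ y,\ y+tv\in\mathcal X}}\frac{f(y+tv)-f(y)}t ,$$

in directions $v\in\mathcal T_{\mathcal X}(\bar x)\cap\mathcal V_{\bar x}$. The set $\mathcal T_{\mathcal X}(\bar x)$ is the tangent cone. The subspace $\mathcal V_{\bar x}$ is the orthogonal complement of those $d_i$ for which $h_i$ is not Lipschitz near $\ell_i(\bar x)$.

A *termwise smoothing* replaces each $h_i$ by a continuously differentiable $\tilde h_i(\cdot,\mu)$ that converges to $h_i$ locally uniformly as $\mu\downarrow0$. Write $\tilde f$ for the resulting objective. We call the smoothing *consistent on $\mathcal X$* if, for all $\Theta$ and $c$,

$$\limsup_{\mathcal X\ni x\to\bar x,\ \mu\downarrow0}\nabla_x\tilde f(x,\mu)^Tv\le f^\circ(\bar x;v;\mathcal X),\qquad \forall \bar x\in\mathcal X,\ v\in\mathcal T_{\mathcal X}(\bar x)\cap\mathcal V_{\bar x}.\tag{2}$$

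This inequality is what makes approximate stationary points of $\tilde f$ accumulate only at generalized stationary points of (1), by the proof of [2, Corollary 2].

Theorem 2 of [2] gives (2) for gradient consistent $\tilde h_i$ when each $h_i$ is continuously differentiable at its Lipschitz points. Kinks are thus excluded. Remark 3 of [2] proposes extensions to regular terms, but these need further hypotheses. Take the Huber function of [2, Example 1], given by $\theta(t,\mu)=|t|$ for $|t|>\mu$ and $\theta(t,\mu)=t^2/(2\mu)+\mu/2$ otherwise.

- On $R$, the function $x/2+2|x|-|2x|$ has no stationary point. Its smoothing $x/2+2\theta(x,\mu)-\theta(2x,\mu)$ is stationary at $\mu/4$.
- On $\mathcal X=[0,1]$, the function $f(x)=-|x|$ has $f^\circ(0;1;\mathcal X)=-1$. Its smoothing $-\theta(x,\mu)$ is stationary at $0$.

Both failures can be repaired by coordinating the smoothing functions with each other and with $\mathcal X$ (Proposition 1). Our subject is the cost of the repair. For a termwise smoothing of kinks, let

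$$E(\mu)=\max_i\sup_{t\in\ell_i(\mathcal X)}|\tilde h_i(t,\mu)-t_+|,\qquad \Lambda(\mu)=\max_i\operatorname{Lip}\big(\tilde h_i'(\cdot,\mu)|_{\ell_i(\mathcal X)}\big).$$

The *cost* of the smoothing is $\liminf_{\mu\downarrow0}E(\mu)\Lambda(\mu)$. Products of this kind enter the standard complexity bounds for smoothing methods (Beck and Teboulle [1], Nesterov [18]). Define

$$\kappa(\mathcal X)=\sup_{\text{finite families of kinks}}\ \ \inf_{\text{smoothings consistent on }\mathcal X}\ \text{cost}.$$

The smoothing functions may have any shape, and may depend on $\mathcal X$ and on the whole family.

We compare $\kappa(\mathcal X)$ with the *aspect ratio* $A(\mathcal X)$. For bounded $\mathcal X$, this is the infimum of the ratio of the radii of two concentric balls, one containing $\mathcal X$ and one contained in it. For unbounded $\mathcal X$, it is the infimum of $\|b\|$ over the centers $b$ of unit balls in the recession cone, with $\inf\emptyset=\infty$. Theorem 1 states that

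$$\tfrac14A(\mathcal X)\le\kappa(\mathcal X)\le1+\sqrt{n+2}\,A(\mathcal X)\qquad(n\ge3).$$

For boxes and regular simplices the factor $\sqrt{n+2}$ can be replaced by $\sqrt3$. For some other polyhedra its order cannot be reduced. The lower bound comes from a rigidity property: consistency forces the mean displacements of all the kinks to arise from a single homothety.

The second result concerns $\mathcal X=R^n$ and a fixed kernel, with a freely chosen width for each kink. For the Huber kernel and fixed $n\ge5$, Theorem 2 shows that a ratio of order $m^{1/3}$ between the largest and smallest width is sufficient, and is necessary in the worst case. The lower bound holds on a single objective in eleven variables, so tuning the widths to the objective does not help. Below the bound, approximate stationary points converge to a point with a direction of descent whose slope is bounded away from zero independently of $m$.

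Gradient consistency has been proved under various structural hypotheses by Chen [7], Burke and Hoheisel [4], and Burke et al. [3, 5], in part building on the kernels of Chen and Mangasarian [6]. Schechtman [20] describes the limiting gradients of definable smoothings, which can exceed the Clarke subdifferential. Tian and So [21] characterize the exact sum rule for differences of convex piecewise affine functions. Lower bounds on smoothness are known for particular convolutions (Duchi et al. [9]) and for oracle-based smoothing (Kornowski and Shamir [16]; see also Kornowski [15]). Those bounds concern general Lipschitz functions. They do not apply to explicit kinks, for which Gaussian smoothing is consistent on $R^n$ at cost $1/(2\pi)$. We know of no published lower bound on the cost of consistency itself.

Our upper bounds use known devices: averaging (Ermoliev et al. [11]), contraction toward an interior point before averaging (Flaxman et al. [12]), and the fact that averaging a ridge function smooths its profile (see, e.g., Dombrowski et al. [8]). The contribution lies in the lower bounds.

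Section 2 treats the feasible set, and Section 3 treats a fixed kernel.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $\mathbb P$ and $\mathbb E$ denote probability and expectation. We put $\chi_d(y)=1$ if $d^Ty>0$, and $\chi_d(y)=0$ otherwise. A boundary point of $\mathcal X$ is *smooth* if it has only one supporting hyperplane. The set $\mathcal X$ is the intersection of its supporting half-spaces at smooth points (Rockafellar [19, Theorem 18.8]).

## 2. Cost of the constraints

### 2.1. Consistent smoothing functions

Let $M(x)=b-\beta x$ with $b\in R^n$ and $\beta\ge0$. Let $W$ be an integrable random vector, and put $\Phi_\mu(x)=x+\mu(M(x)+W)$. Define

$$\tilde h_i(t,\mu)=\mathbb E\,h_i\big((1-\mu\beta)t+\mu(d_i^T(b+W)-\beta\alpha_i)\big),\tag{3}$$

so that $\tilde h_i(\ell_i(x),\mu)=\mathbb E\,h_i(\ell_i(\Phi_\mu(x)))$.

**Proposition 1.** *Suppose that each $d_i^TW$ has a density, and that for all small $\mu$ and all $x\in\mathcal X$ we have $\Phi_\mu(x)\in\operatorname{int}\mathcal X$ almost surely. Suppose also that either all $h_i$ are Lipschitz on $R$, or $W$ is bounded and these densities have bounded variation. Then (3) is a termwise smoothing consistent on $\mathcal X$.*

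*Proof.* In either case the convolution (3) is continuously differentiable and converges locally uniformly to $h_i$.

Fix $\bar x$ and $v$ as in (2). Let $I$ be the set of indices for which $h_i$ is Lipschitz near $\ell_i(\bar x)$, and let $\gamma$ be the gradient of $c$ at $(h_i(\ell_i(\bar x)))_i$. Put

$$\phi(x)=\nabla\Theta(\bar x)^Tx+\sum_{i\in I}\gamma_ih_i(\ell_i(x)).$$

Terms outside $I$ are constant along $v$. The mean value theorem therefore gives $f^\circ(\bar x;v;\mathcal X)=\phi^\circ(\bar x;v;\mathcal X)$.

For $(x,\mu)$ near $(\bar x,0)$ and $i\in I$, the derivative $h_i'(\ell_i(\Phi_\mu(x)))$ exists almost surely and is uniformly bounded. Hence

$$\nabla_x\tilde f(x,\mu)^Tv=\mathbb E\,\nabla\phi(\Phi_\mu(x))^Tv+o(1).$$

At interior points of differentiability $y\to\bar x$, we have $\nabla\phi(y)^Tv\le\phi^\circ(\bar x;v;\mathcal X)+o(1)$. Since $\Phi_\mu(x)\to\bar x$ in probability, (2) follows. □

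For instance, if $\mathcal X$ contains the ball with center $o$ and radius $r$, take $M(x)=(o-x)/r$ and $W$ uniform on the unit ball. Thus a consistent termwise smoothing exists for arbitrary continuous $h_i$.

### 2.2. Limit profiles

Let $\mathcal L$ be the set of affine functions that take both signs on $\mathcal X$. We now allow slopes of any nonzero length.

**Definition 1.** An *$L$-system* on a family in $\mathcal L$ assigns a function $g_\ell:R\to[0,1]$ to each member $\ell$ and to its positive multiples, with $g_{s\ell}(s\tau)=g_\ell(\tau)$ for $s>0$, so that the following hold.

(P1) If $\|\nabla\ell\|=1$, then $g_\ell$ is $L$-Lipschitz, $\int_{-\infty}^0g_\ell\le2$ and $\int_0^\infty(1-g_\ell)\le2$.

(P2) If finitely many members vanish at $\bar x\in\mathcal X$, and $z\in\mathcal T_{\mathcal X}(\bar x)$, then there is a random vector $Y\in\mathcal T_{\mathcal X}(\bar x)$ with $\mathbb P(\nabla\ell^TY>0)=g_\ell(\nabla\ell^Tz)$ for each of them.

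By (P1), $g_\ell$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Property (P2) says that $(g_\ell(\nabla\ell^Tz))_\ell$ belongs to the polytope spanned by the vectors $(\chi_{\nabla\ell}(y))_\ell$, $y\in\mathcal T_{\mathcal X}(\bar x)$.

**Lemma 1.** *(1) If a finite family of kinks with $\ell_i\in\mathcal L$ has a consistent smoothing of cost at most $L<\infty$, then it has an $L$-system.*

*(2) If $\kappa(\mathcal X)<L<\infty$, then $\mathcal L$ has an $L$-system.*

*Proof.* (1) Choose $\mu_j\downarrow0$ realizing the cost, and put $\delta_j=E(\mu_j)>0$. Each $\ell_i(\mathcal X)$ contains a neighborhood of $0$, so $\Lambda(\mu_j)\to\infty$ and $\delta_j\to0$.

By the Arzelà–Ascoli theorem, along a subsequence the functions $\tau\mapsto\tilde h_i(\delta_j\tau,\mu_j)/\delta_j$ converge locally in $C^1$ to functions $H_i$. These satisfy $|H_i(\tau)-\tau_+|\le1$, and $g_i:=H_i'$ is $L$-Lipschitz.

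Suppose $\ell_i(\bar x)=0$ for $i\in J$, and let $\lambda\in R^J$. Choose $v\in\operatorname{int}\mathcal T_{\mathcal X}(\bar x)$ with all $d_i^Tv\ne0$, and consider

$$f=\sum_{i\in J}\frac{\lambda_i}{d_i^Tv}\,(\ell_i)_+ .$$

On any segment in $\mathcal X$ parallel to $v$, the derivative of $f$ along $v$ is $\sum_i\lambda_i\chi_{d_i}(x-\bar x)$, except at finitely many points. For $z$ in the cone generated by $\mathcal X-\bar x$, apply (2) along $\bar x+\delta_jz$ to get

$$\sum_{i\in J}\lambda_ig_i(d_i^Tz)\le\max_{y\in\mathcal T_{\mathcal X}(\bar x)}\sum_{i\in J}\lambda_i\chi_{d_i}(y).$$

By continuity this holds for all $z\in\mathcal T_{\mathcal X}(\bar x)$. As $\lambda$ is arbitrary, (P2) follows by separation.

Taking $J=\{i\}$ and $\bar x$ interior gives $0\le g_i\le1$. The integral bounds in (P1) now follow from $|H_i(\tau)-\tau_+|\le1$.

(2) The functions $R\to[0,1]$ satisfying (P1) form a compact set under locally uniform convergence. Each instance of (P2) is a closed condition on finitely many of them. Apply (1) and Tychonoff's theorem. □

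Property (P2) prescribes only one probability for each hyperplane. The next lemma recovers whole distributions by tilting the hyperplanes slightly and moving $z$ far away. Division by one coordinate of $Y$ is a familiar normalization in random coefficient binary choice models (cf. Gautier and Kitamura [13]).

**Lemma 2.** *Fix an $L$-system on $\mathcal L$. Let $\bar x\in\mathcal X$, and let $u$ be a unit vector with $\pm u\in\mathcal T_{\mathcal X}(\bar x)$. Let $\ell_1,\dots,\ell_q\in\mathcal L$ vanish at $\bar x$ and have gradients orthogonal to $u$. Then there is a random vector $U$ in the closure of $\{(\nabla\ell_j^Ty)_{j\le q}:y\in\mathcal T_{\mathcal X}(\bar x)\}$ such that*

$$\mathbb P(U_j+\tau>0)=g_{\ell_j}(\tau),\qquad\forall\tau\in R,\ j\le q.$$

*Proof.* The function $e(x)=u^T(x-\bar x)$ belongs to $\mathcal L$. Let $\ell$ be one of the $\ell_j$. Then $\ell+\varepsilon e\in\mathcal L$ for small $|\varepsilon|$, and $z\mapsto(\nabla\ell^Tz,u^Tz)$ maps $\mathcal T_{\mathcal X}(\bar x)$ onto $R^2$.

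A sum of two numbers is positive if both are, and only if at least one is. Thus (P2) gives, for small $\varepsilon>0$ and all $\tau,T$,

$$g_\ell(\tau-\varepsilon T)+g_e(T)-1\le g_{\ell+\varepsilon e}(\tau)\le g_\ell(\tau+\varepsilon T)+g_e(-T).$$

Take $T=\varepsilon^{-1/2}$, and repeat the argument with $-e$. This shows that $g_{\ell+\varepsilon e}\to g_\ell$ pointwise as $\varepsilon\to0$ from either side.

Now apply (P2) at $z=u/\varepsilon$ to $e$ and to the functions $\ell_j+\varepsilon\tau e$, with $\tau$ in a finite set. The resulting $Y$ satisfies

$$\mathbb P(u^TY>0)=g_e(1/\varepsilon),\qquad \mathbb P(\nabla\ell_j^TY+\varepsilon\tau\,u^TY>0)=g_{\ell_j+\varepsilon\tau e}(\tau).$$

Put $U_j=\nabla\ell_j^TY/(\varepsilon u^TY)$ when $u^TY>0$, and $U=0$ otherwise. Then $U$ lies in the required cone, and $\mathbb P(U_j+\tau>0)\to g_{\ell_j}(\tau)$ as $\varepsilon\downarrow0$.

Let the finite sets exhaust the rationals, with $\varepsilon\downarrow0$ sufficiently fast. The resulting sequence is tight by the limits of $g_{\ell_j}$ at $\pm\infty$. Since the $g_{\ell_j}$ are continuous, any weak limit has the stated distributions. □

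The mean of $U_j$ is $S(\ell_j)$, where

$$S(\ell):=\int_{-\infty}^0g_\ell-\int_0^\infty(1-g_\ell),\qquad |S(\ell)|\le2\|\nabla\ell\|.\tag{4}$$

### 2.3. Lower and upper bounds

Call $M(x)=b-\beta x$, with $\beta\in R$, an *inward field* if $\nu^TM(x)\ge1$ at every smooth boundary point $x$ with inward unit normal $\nu$. Write $\|M\|_{\mathcal X}=\sup_{x\in\mathcal X}\|M(x)\|$.

**Lemma 3.** *$A(\mathcal X)$ is the infimum of $\|M\|_{\mathcal X}$ over inward fields, and the infimum may be restricted to $\beta\ge0$.*

*Proof.* Concentric balls with center $o$ and inner radius $r$ give the inward field $(o-x)/r$. A unit ball with center $b$ in the recession cone gives the constant field $b$.

Conversely, let $M$ be inward with $\|M\|_{\mathcal X}<\infty$. If $\beta>0$, then $\mathcal X$ lies between the balls of radii $1/\beta$ and $\|M\|_{\mathcal X}/\beta$ about $b/\beta$. If $\beta\le0$, fix $y\in\mathcal X$. At every smooth boundary point $x$ we have $\nu^TM(y)\ge\nu^TM(x)\ge1$, so the unit ball about $M(y)$ lies in the recession cone. In both cases $A(\mathcal X)\le\|M\|_{\mathcal X}$. □

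**Theorem 1.** *Let $n\ge3$, and let $\mathcal X\subseteq R^n$ be closed and convex with nonempty interior. Then*

$$\tfrac14A(\mathcal X)\le\kappa(\mathcal X)\le1+\sqrt{n+2}\,A(\mathcal X).$$

*If $\mathcal X$ is a polyhedron with $N\ge1$ facets, then $\kappa(\mathcal X)\le2+\sqrt{2\log(8N)}\,A(\mathcal X)$. If $\mathcal X$ is a product of intervals or a regular simplex, then $\kappa(\mathcal X)\le1+\sqrt3\,A(\mathcal X)$.*

*Proof.* For the lower bound, let $\kappa(\mathcal X)<L<\infty$ and take an $L$-system on $\mathcal L$.

*Step 1: the means come from a homothety.* Fix $x\in\operatorname{int}\mathcal X$. Since $n\ge3$, any two affine functions vanishing at $x$ have gradients orthogonal to a common unit vector $u$. Apply Lemma 2 to these functions and a linear combination of them, and take expectations. With $S(0)=0$, this shows that $S$ is linear on the affine functions vanishing at $x$. By (4), there is a vector $M(x)$ with

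$$\|M(x)\|\le2,\qquad S(\ell)=\nabla\ell^TM(x)\quad\text{whenever }\ell(x)=0.\tag{5}$$

For distinct interior points $x,x'$, equation (5) shows that $M(x)-M(x')$ is orthogonal to every vector orthogonal to $x-x'$. Hence

$$M(x)-M(x')=-\beta(x,x')(x-x')$$

for a scalar $\beta(x,x')$. Summing around a nondegenerate triangle shows that its three scalars coincide. Therefore $\beta$ is constant, and $M(x)=b-\beta x$.

Extend $M$ by this formula. The zero set of any $\ell\in\mathcal L$ meets $\operatorname{int}\mathcal X$, and $\nabla\ell^TM$ is constant on it. So (5) also holds at boundary points, for $\ell\in\mathcal L$.

*Step 2: the homothety points inward.* Let $\bar x$ be a smooth boundary point with inward unit normal $\nu$, so that $\mathcal T_{\mathcal X}(\bar x)=\{y:\nu^Ty\ge0\}$. Choose a unit vector $u\perp\nu$. For $\varepsilon>0$, the functions

$$e(x)=u^T(x-\bar x),\qquad \ell_\varepsilon(x)=(\nu+\varepsilon u)^T(x-\bar x)$$

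belong to $\mathcal L$. On the tangent cone, $u^Ty>0$ implies $(\nu+\varepsilon u)^Ty>0$. Property (P2) at $z=Tu$ therefore gives $g_{\ell_\varepsilon}(\varepsilon T)\ge g_e(T)$ for all $T$. Consequently

$$\int_0^\infty(1-g_{\ell_\varepsilon})\le2\varepsilon,\qquad g_{\ell_\varepsilon}(0)\ge g_e(\varepsilon^{-1/2})-L\sqrt\varepsilon\to1.$$

As $g_{\ell_\varepsilon}$ is nonnegative and $L$-Lipschitz, $\int_{-\infty}^0g_{\ell_\varepsilon}\ge g_{\ell_\varepsilon}(0)^2/(2L)$. Letting $\varepsilon\downarrow0$ in (4) and (5) yields $\nu^TM(\bar x)\ge1/(2L)$.

Thus $2LM$ is an inward field, and Lemma 3 gives $A(\mathcal X)\le4L$. This proves the lower bound.

*Step 3: upper bounds.* Let $M$ be an inward field with $\beta\ge0$. Let $W$ have a density and satisfy $\nu^TW\ge-1$ for every inward unit normal $\nu$ at a smooth boundary point $x'$. For $x\in\mathcal X$ and $\mu\beta\le1$,

$$\nu^T(\Phi_\mu(x)-x')=(1-\mu\beta)\nu^T(x-x')+\mu\nu^T(M(x')+W)\ge0.$$

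So Proposition 1 applies. Write $\rho_d$ for the density of $d^TW$. For kinks, (3) gives

$$E(\mu)\Lambda(\mu)\le\Big(\|M\|_{\mathcal X}+\sup_{\|d\|=1}\mathbb E|d^TW|\Big)\sup_{\|d\|=1}\|\rho_d\|_\infty.\tag{6}$$

Marginals of log-concave densities are log-concave, and a log-concave density on $R$ with variance $\sigma^2$ is at most $1/\sigma$ (Lovász and Vempala [17, Section 5]). Hence, if $W$ is uniform on a convex body, with mean zero and covariance $\sigma^2I$, the right side of (6) is at most $1+\|M\|_{\mathcal X}/\sigma$. We use the following bodies:

- in general, the unit ball, with $\sigma^2=1/(n+2)$;
- for a product of intervals, $[-1,1]^n$, with $\sigma^2=1/3$;
- for a regular simplex, its centered copy of inradius $1$, with $\sigma^2=n/(n+2)\ge1/3$.

For a polyhedron with unit facet normals $\nu_j$, put $s=\sqrt{2\log(8N)}$. Let $W=G/s$, where $G$ is a standard Gaussian vector conditioned on $\max_j|\nu_j^TG|\le s$. This event has probability at least $3/4$. Thus $\|\rho_d\|_\infty\le s$ and $\mathbb E|d^TW|\le2/s$. Now (6) and Lemma 3 complete the proof. □

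The compactness argument gives no bound on the number of kinks. On the cube, $n+1$ explicit kinks suffice.

**Example 1.** Let $q=n-1$ and $\mathcal X=[0,1]^q\times[-\frac12,\frac12]$, with variables $(y,t)$. Take the kinks obtained by normalizing

$$\ell_0=t,\qquad \ell_i=t/\sqrt q-y_i\quad(1\le i\le q),\qquad \ell_*=\sqrt q\,t/2-\textstyle\sum_iy_i.$$

We show that every consistent smoothing has cost $L\ge\sqrt q/200$.

When $y\ge0$, positivity of any $\ell_i$ forces $\ell_0>0$. Positivity of $\ell_*$ forces at least half of $\ell_1,\dots,\ell_q$ to be positive. Lemma 1(1) and (P2) at the origin give

$$g_i(s)\le g_0(\sqrt q\,s),\qquad g_*(qs/2)\le\frac2q\sum_{i=1}^qg_i(s),\qquad\forall s\in R.$$

By (P1), $g_0\le1/8$ somewhere in $[-16,0]$. Hence $g_i(s)\le1/4$ and $g_*(qs/2)\le1/2$ whenever $0\le s\le s_0:=1/(8L)-16/\sqrt q$. It follows that

$$qs_0/4\le\int_0^\infty(1-g_*)\le2\|\nabla\ell_*\|=\sqrt{5q}.$$

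So $1/(8L)\le25/\sqrt q$, as claimed.

The next example shows that the factors $\sqrt{n+2}$ and $\sqrt{\log(8N)}$ in Theorem 1 are optimal in order.

**Example 2.** Let $q=n-2\ge2$ and

$$\mathcal X=\{(y,s,t)\in R^q\times R\times R:\ s\ge\|y\|_1/\sqrt q\}.$$

This polyhedron has $2^q$ facets and $A(\mathcal X)=\sqrt2$. For $L>\kappa(\mathcal X)$, apply Lemma 2 at the origin, with $u$ along the $t$-axis, to the functions $y_1,\dots,y_q$ and $s\pm y_1$. The resulting variables satisfy

$$(U_++U_-)/2\ge\textstyle\sum_i|U_i|/\sqrt q .$$

Each $U_i$ has density at most $L$, so $\mathbb E|U_i|\ge1/(4L)$. By (4), $\mathbb EU_\pm\le2\sqrt2$. Hence $\kappa(\mathcal X)\ge\sqrt q/12$.

| $\mathcal X\subseteq R^n$, $n\ge3$ | $A(\mathcal X)$ | $\kappa(\mathcal X)$ |
|---|---|---|
| $R^n$ | $0$ | at most $1$ |
| cube or orthant | $\sqrt n$ | between $\sqrt n/4$ and $1+\sqrt{3n}$ |
| regular simplex | $n$ | between $n/4$ and $1+\sqrt3\,n$ |
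| Example 2 ($n\ge4$) | $\sqrt2$ | between $\sqrt{n-2}/12$ and $1+\sqrt{2n+4}$ |
| box with a bounded and an unbounded side | $\infty$ | $\infty$ |

TABLE 1. Cost of consistency on some feasible sets.

## 3. Cost of a fixed kernel

In this section $\mathcal X=R^n$. We fix a random variable $\xi$ and smooth the kinks by

$$\tilde h_i(t,\mu)=\mathbb E\,(t+w_i(\mu)\xi)_+,\tag{7}$$

where the *widths* $w_i(\mu)>0$ tend to zero with $\mu$ and are otherwise arbitrary.

Let $k$ be the supremum of the integers $p$ for which some random vector $V\in R^p$ has $d^TV$ distributed as $\xi$ for all unit vectors $d$. Such vectors are a case of the multidimensional versions studied by Eaton [10].

**Assumption 1.** *The variable $\xi$ is symmetric, with bounded density $\rho$ and finite variance, and $k<\infty$.*

If $k=\infty$, equal widths are consistent in every dimension by Proposition 1.

If $|\xi|\le1$, then $\|V\|\le1$, so $k\le1/\mathbb E\xi^2$. The density proportional to $(1-t^2)^j$ on $[-1,1]$, for an integer $j\ge0$, attains this bound: it is a marginal of the uniform law on the unit sphere of $R^{2j+3}$. Huber smoothing corresponds to $j=0$ and has $k=3$.

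Let $F$ be the distribution function of $\xi$. Then $\tilde h_i'(t,\mu)=F(t/w_i(\mu))$, and

$$E(\mu)\Lambda(\mu)=\|\rho\|_\infty\,\mathbb E\xi_+\cdot\frac{\max_iw_i(\mu)}{\min_iw_i(\mu)}.$$

We call the lower limit of the last fraction, as $\mu\downarrow0$, the *spread*. It equals the cost up to a constant depending on $\xi$.

### 3.1. A multiscale family of directions

Let $n=k+2$. For an integer $Q\ge1$ and a real $K\ge1$, put

$$J=\lceil\log_2K\rceil,\qquad t_j=2^{-j},\qquad \varepsilon=\frac1{KQ^3},\qquad\Gamma=\{i/Q:\ i\in\mathbb Z,\ |i|\le Q^2\}.$$

For $0\le j\le J$, choose a $(t_j/Q)$-net $\mathcal N_j$ of the unit sphere of $R^{k+1}$ with $O_k((Q/t_j)^k)$ points. Include the coordinate vectors in $\mathcal N_0$. Let $\mathcal D(Q,K)$ consist of the last coordinate vector $e_n$ and the normalizations of

$$(a,\varepsilon\tau),\qquad a\in\mathcal N_j,\quad\tau\in t_j\Gamma,\quad0\le j\le J.\tag{8}$$

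Summing a geometric series gives $|\mathcal D(Q,K)|=O_{k,Q}(K^k)$.

For widths $(w_d)_{d\in\mathcal D(Q,K)}$, define

$$q(z)=\big(F(d^Tz/w_d)\big)_d,\qquad\mathcal P=\operatorname{conv}\{(\chi_d(y))_d:\ y\in R^n\}.$$

**Lemma 4.** *Under Assumption 1 there is an integer $Q$, depending only on $\xi$, with the following property. For every $K\ge1$ and all widths in $[1/K,1]$, there is a point $z$ such that $q(z)$ has $l_\infty$ distance greater than $1/Q$ from $\mathcal P$.*

*Proof.* Suppose not. Then for each $Q$ there are $K$ and widths such that every $q(z)$ is within $1/Q$ of $\mathcal P$. We let $Q\to\infty$ and construct a vector in $R^{k+1}$ that contradicts the definition of $k$. The terms $o(1)$ below are uniform over (8).

Let $w(a,\tau)$ be $\|(a,\varepsilon\tau)\|$ times the width of the corresponding unit vector, and put $w(a)=w(a,0)$. Thus $w(a,\tau)\ge1/K$ and $w(a)\le1$.

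*Step 1: tilting hardly changes the width.* For $\tau>0$ we have

$$\chi_{(a,\varepsilon\tau)}\ge\chi_{(a,0)}+\chi_{e_n}-1.$$

At $z=(sa,Q)$, with $s\in R$, this gives

$$F\Big(\frac{s+\varepsilon\tau Q}{w(a,\tau)}\Big)\ge F\Big(\frac s{w(a)}\Big)+F(Q)-1-\frac3Q .$$

Here $|\varepsilon\tau Q|/w(a,\tau)\le1/Q$. Since $F$ is Lipschitz and $F(-s)=1-F(s)$, we obtain

$$\sup_s\big|F(s/w(a,\tau))-F(s/w(a))\big|=o(1).\tag{9}$$

For $\tau<0$, exchange the roles of $(a,\varepsilon\tau)$ and $(a,0)$.

*Step 2: an approximate joint law.* Take $z=e_n/\varepsilon$. There is a random vector $Y=(Y',Y_n)$ with $|\mathbb P(d^TY>0)-q_d(z)|\le1/Q$ for all $d$. In particular, $\mathbb P(Y_n>0)\to1$.

Put $U=-Y'/(\varepsilon Y_n)$ if $Y_n>0$, and $U=0$ otherwise. By (9),

$$\mathbb P(a^TU<\tau)=F(\tau/w(a))+o(1),\qquad a\in\mathcal N_j,\ \tau\in t_j\Gamma.\tag{10}$$

The coordinate vectors in $\mathcal N_0$ show that the sequence $U=U_Q$ is tight.

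*Step 3: every marginal has the right shape.* We claim:

(∗) Given nonzero vectors $b_Q\in R^{k+1}$ along any subsequence, there are a further subsequence and numbers $s_Q>0$ such that $b_Q^TU_Q/s_Q\to\xi$ in distribution.

We may assume $\|b_Q\|=1$. Choose $a_j\in\mathcal N_j$ within $t_j/Q$ of $b_Q$, and put $r_j=w(a_j)/t_j$. Uniformly in $j$,

$$|b_Q^TU-a_j^TU|/t_j\le\|U\|/Q\to0\quad\text{in probability}.$$

So whenever $j=j(Q)$ and $r_j\to r\in[0,\infty]$, equation (10) yields

$$\mathbb P(b_Q^TU/t_j<s)\to F(s/r),\qquad\forall s\ne0,\tag{11}$$

where $s/0=\pm\infty$ and $s/\infty=0$.

We have $r_0\le1\le r_J$. Let $j$ be the first index with $r_j\ge1$, and pass to a subsequence with $r_j\to r\in[1,\infty]$. If $j=0$ infinitely often, then $r=1$. Otherwise $r_{j-1}<1$, and (11) at level $j-1$ shows that $b_Q^TU/t_{j-1}$ is tight along a subsequence. Then $b_Q^TU/t_j$ is tight too, which excludes $r=\infty$ in (11). Thus (∗) holds with $s_Q=rt_j$.

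*Step 4: a nondegenerate limit.* We use Auerbach's maximal determinant argument. For a random variable $Z$, write $\Psi(Z)=\mathbb E[|Z|/(1+|Z|)]$, and put

$$B_Q=\{b\in R^{k+1}:\ \Psi(b^TU_Q)\le\Psi(\xi)\}.$$

This set is a closed, star-shaped neighborhood of $0$. If it is unbounded, it contains a ray $R_+b_Q$. This cannot happen for infinitely many $Q$, because (∗) would give $\Psi(2b_Q^TU_Q/s_Q)\to\Psi(2\xi)>\Psi(\xi)$.

For large $Q$, choose $b^1,\dots,b^{k+1}\in B_Q$ with maximal absolute determinant. By Cramer's rule, every element of $B_Q$ has coordinates in $[-1,1]$ in this basis.

Let $V_Q=((b^i)^TU_Q)_i$. Apply (∗) to each $b^i$. Membership in $B_Q$ keeps the corresponding scales bounded, so along a subsequence $V_Q$ converges in distribution to some $V$.

For fixed $x\ne0$, apply (∗) to $\sum_ix_ib^i$. It shows that $x^TV$ is distributed as $\sigma(x)\xi$ for some finite $\sigma(x)\ge0$. If $\sigma(x)=0$, then $2\sum_ix_ib^i/\|x\|_\infty\in B_Q$ for large $Q$, contrary to the bound on coordinates. Hence $\sigma(x)>0$.

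Since $\xi$ has finite variance, $V$ has a covariance matrix $\Sigma$, and $x^T\Sigma x=\sigma(x)^2\,\mathbb E\xi^2>0$. Every unit marginal of $(\mathbb E\xi^2)^{1/2}\Sigma^{-1/2}V\in R^{k+1}$ is therefore distributed as $\xi$. This contradicts the definition of $k$. □

### 3.2. The optimal spread

**Theorem 2.** *Under Assumption 1 there are constants $C_1,C_2,\eta>0$, depending only on $\xi$, such that the following hold for every $m\ge1$.*

*(1) Any $m$ kinks in $R^n$ have a consistent smoothing (7) with spread at most*
$$C_2\,m^{1/k}\sqrt{\min\{n,\log(2m)\}}.$$

*(2) For each $n\ge k+2$ there is a family of at most $m$ kinks in $R^n$ for which every consistent smoothing (7) has spread at least $C_1m^{1/k}$.*

*(3) There is a single objective $f$ of the form (1) on $R^{2k+5}$, with at most $m$ kinks and one linear term that is left unsmoothed, with the following property. For any widths of spread less than $C_1m^{1/k}$, there are $\mu_j\downarrow0$, $x^j\to\bar x$ and a unit vector $v$ such that*

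$$\nabla_x\tilde f(x^j,\mu_j)\to0,\qquad f^\circ(\bar x;v;R^{2k+5})\le-\eta,$$

*and $f$ is $3$-Lipschitz near $\bar x$.*

*Proof.* (1) Let $V\in R^k$ have all unit marginals distributed as $\xi$. For a $k\times n$ matrix $G$ with all $Gd_i\ne0$, take $M=0$ and $W=G^TV$ in Proposition 1. This shows that the widths $w_i=\mu\|Gd_i\|$ are consistent.

Choose $G$ with independent standard Gaussian entries. Since $\mathbb P(\|Gd_i\|\le s)\le s^k$, we have $\min_i\|Gd_i\|>(3m)^{-1/k}$ with probability at least $2/3$. Also, with probability at least $2/3$,

$$\max_i\|Gd_i\|\le\min\big\{\sqrt{3kn},\ \sqrt{2k\log(6km)}\big\}.$$

If the first number is smaller, this follows from Markov's inequality for the squared Frobenius norm. If the second is smaller, it follows from a union bound over the entries of the vectors $Gd_i$. Some $G$ therefore satisfies both estimates.

(2) It suffices to treat $n=k+2$. Fix $Q$ from Lemma 4. Choose $C_1$ so that $|\mathcal D(Q,K)|\le m$ for $K=C_1m^{1/k}$ whenever $K\ge1$. If $K<1$, statements (2) and (3) are trivial. Otherwise take the kinks $(d^Tx)_+$, $d\in\mathcal D(Q,K)$.

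Suppose the spread is less than $K$. Choose $\mu_j\downarrow0$ such that, with $\delta_j=\max_dw_d(\mu_j)$, the ratios $w_d(\mu_j)/\delta_j$ converge to numbers $w_d\in[1/K,1]$. Lemma 4 and separation give $z$ and $\lambda$, with $\|\lambda\|_1=1$, such that

$$\sum_d\lambda_d(\chi_d(y)-q_d(z))\le-1/Q,\qquad\forall y\in R^n.$$

Choose $\vartheta=\vartheta(k,Q)>0$ so that a uniformly random unit vector $v$ satisfies $\mathbb P(|d^Tv|<\vartheta)\le1/(2Q)$. By averaging, for some $v$ the indices with $|d^Tv|<\vartheta$ carry at most $1/(2Q)$ of $\|\lambda\|_1$. Put $\gamma_d^*=0$ for these indices, and $\gamma_d^*=\vartheta\lambda_d/(d^Tv)$ for the others. Then $\|\gamma^*\|_1\le1$.

Set $\eta=\vartheta/(4Q)$. Since $|\chi_d-q_d|\le1$, every $\gamma$ with $\|\gamma-\gamma^*\|_1\le\eta$ satisfies

$$\sum_d\gamma_d\,(d^Tv)\,(\chi_d(y)-q_d(z))\le-\frac{\vartheta}{2Q}+\eta=-\eta,\qquad\forall y\in R^n.\tag{12}$$

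For such a $\gamma$, put

$$\omega=-\sum_d\gamma_dq_d(z)\,d,\qquad f_{\omega,\gamma}(x)=\omega^Tx+\sum_d\gamma_d(d^Tx)_+ .\tag{13}$$

The gradient of the smoothing of $f_{\omega,\gamma}$ at $(\delta_jz,\mu_j)$ tends to zero. By (12), $f_{\omega,\gamma}$ decreases at rate at least $\eta$ along every line with direction $v$. So (2) fails at $\bar x=0$.

(3) Let $\gamma(t)$, $t\in R$, be a smooth curve in the unit $l_1$ ball that passes through every point of a finite $\eta$-net of that ball, with $\|\gamma'(t)\|_1\le1$. On $R^{k+2}\times R^{k+2}\times R$, define

$$f(x,\omega,t)=\omega^Tx+\sum_d\gamma_d(t)(d^Tx)_+ .$$

This function has the form (1), with $t$ as the linear term, and does not depend on the widths.

Given widths of spread less than $K$, construct $z$, $v$ and $\gamma^*$ as above. Choose $t$ with $\|\gamma(t)-\gamma^*\|_1\le\eta$, and define $\omega$ by (13), so that $\|\omega\|\le1$.

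At $(\delta_jz,\omega,t)$ the smoothed gradient in $x$ tends to zero, and the gradients in $\omega$ and $t$ are $O(\delta_j)$. At the limit $(0,\omega,t)$, the generalized derivative in direction $(v,0,0)$ is at most $-\eta$ by (12). Near that point, the gradient of $f$ has norm at most $2+o(1)$ wherever it exists. □

**Corollary 1.** *In any fixed dimension $n\ge5$, the worst-case cost of consistent Huber smoothing of $m$ kinks, with optimally chosen widths, is $\Theta(m^{1/3})$. For the kernel proportional to $(1-t^2)^j$ on $[-1,1]$, with $j$ a nonnegative integer and $n\ge2j+5$ fixed, it is $\Theta(m^{1/(2j+3)})$.*

*Proof.* Apply Theorem 2 with $k=2j+3$. □

**Remark 1.** Theorems 1 and 2 bound the quality of termwise smoothing functions. They are not iteration lower bounds. Both use kinks of both signs, so they make no claim about sums of convex kinks. Theorem 1 is specific to the constrained derivative used in [2]. If the right side of (2) is replaced by the ordinary Clarke derivative, Gaussian smoothing of kinks works on every $\mathcal X$ at constant cost.

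## 4. Conclusions

The consistency inequality behind the convergence result of Bian and Chen can be secured for all continuous ridge terms, but for kinks of both signs its cost cannot be bounded uniformly. Theorem 1 bounds the cost below by the aspect ratio of the feasible set, and determines its order on boxes and regular simplices. Theorem 2 determines the additional growth in the number of kinks caused by fixing a kernel such as Huber's.

Example 2 shows that the aspect ratio alone does not determine $\kappa(\mathcal X)$. We leave open a geometric formula for it, valid up to absolute constants on every convex set.
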